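\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\Large \textbf{A short consistency proof, with a correction, for variable selection in multivariate regression with spatially dependent data}}

\bigskip

Claude. Autonomous unpublished manuscript

\bigskip
\end{center}

\noindent\textbf{Abstract.} We study the variable selection method of Ebende Penda, Bouka and Nkiet for a multivariate linear regression observed on a grid of $\mathbb{Z}^d$. Their argument for its consistency goes through a central limit theorem for mixing random fields. We replace it by a short, self-contained proof made of a variance bound and a deterministic comparison of penalized values. It needs no isotropy, weakens the condition on the mixing exponent from $\theta>4d$ to $\theta>2d$, and gives a rate. It also shows that their theorem needs a correction: the conclusion holds if and only if the numbering of the predictors satisfies an explicit inequality, and otherwise exactly one irrelevant variable is kept in the limit. After a change of one index in the penalty, the same proof gives consistency in every case.

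\bigskip

\section{Introduction}
\noindent Deciding which predictors should enter a linear regression is a classical problem. It is usually solved by minimizing a penalized criterion over subsets of variables (e.g., \cite{mallows1973}, \cite{schwarz1978}) or by penalizing the coefficients (e.g., \cite{tibshirani1996}, \cite{fan2001}). Both strategies have been carried over to spatial data: \cite{hoeting2006} used AIC in geostatistical models, while \cite{wang2009} and \cite{chu2011} worked with penalized least squares and penalized likelihood. Another approach, developed in \cite{nkiet2012} for discriminant analysis and in \cite{mbina2023} for multivariate regression with independent observations, ranks the variables by a covariance criterion and then estimates where the ranking should be cut. Ebende Penda, Bouka and Nkiet \cite{ebn} adapted it to observations on a grid of $\mathbb{Z}^d$. Their main result, Theorem 1 of \cite{ebn}, asserts that the selected set equals the relevant set with probability tending to one, under assumptions of stationarity, strong mixing and isotropy. Their argument, the only one we know for this result, proves a central limit theorem by blocking and extends it to empirical covariance operators by truncation and perturbation of eigenvectors. It then expands the criterion, treats null and non-null ties separately, and refers to \cite{nkiet2012} for the final steps.

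We show here that no limiting distribution is needed. The criterion is a locally Lipschitz function of the first two moments, so Chebyshev's inequality makes its estimation error negligible compared with the penalties. The penalized estimates are then ordered lexicographically: first by the true value of the criterion, then by the penalty. This one observation gives both the ranking and the place where it is cut.

It also shows that \emph{Theorem 1 of \cite{ebn} is false as stated}, since the cut can fall one place too far. We prove its conclusion, under weaker assumptions, in every case where it is true, and we find the limit in all other cases. We also prove it without any restriction for a corrected penalty.

The tools are classical. The covariance inequality is due to Davydov \cite{davydov1968}, and we reprove the case we need from Hoeffding's identity, following Rio \cite{rio1993}. Summing it over a lattice is standard (e.g., \cite{bolthausen1982}). The principle that a penalty should vanish while dominating the sampling error underlies the consistency theory of information criteria (e.g., \cite{nishii1984}, \cite{sin1996}). Our contribution is to reduce the theorem to these facts and to correct its statement.

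Sections \ref{sec:model} and \ref{sec:proc} recall the model and the procedure, and define the corrected penalty. Section \ref{sec:res} contains the assumptions and the results, and Section \ref{sec:ex} gives examples. The proofs, which rely on none of the works cited above, are in Section \ref{sec:proofs}.

\section{Model and characterization of relevant set}\label{sec:model}

\noindent We keep the setting of \cite{ebn}, with matrices in place of operators. The symbol $\Vert\cdot\Vert$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The model is
\begin{equation}\label{model}
Y_{\mathbf{i}}=BX_{\mathbf{i}}+\varepsilon_{\mathbf{i}},\qquad \mathbf{i}\in\mathbb{Z}^d,\quad d\geqslant 2,
\end{equation}
where $X_{\mathbf{i}}$ takes values in $\mathbb{R}^p$ with $p\geqslant 2$, $Y_{\mathbf{i}}$ takes values in $\mathbb{R}^q$, and the error $\varepsilon_{\mathbf{i}}$ is uncorrelated with $X_{\mathbf{i}}$. All the vectors $Z_{\mathbf{i}}=(X_{\mathbf{i}},Y_{\mathbf{i}})$ are distributed as a square integrable vector $Z=(X,Y)$, and they are observed on $\mathcal{I}_n=\{1,\dots,n\}^d$.

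Let $I=\{1,\dots,p\}$, let $I_1$ be the set of indices of the nonzero columns of $B$, and let $I_0=I\setminus I_1$. The aim is to estimate $I_1$. As in \cite{ebn}, its cardinality $s$, called the dimension, satisfies $1\leqslant s\leqslant p-1$. Put
\[
V_1=\mathbb{E}(XX^T)-\mathbb{E}(X)\mathbb{E}(X)^T,\qquad V_{12}=\mathbb{E}(XY^T)-\mathbb{E}(X)\mathbb{E}(Y)^T,
\]
and suppose that $V_1$ is invertible. For a nonempty $K\subset I$, let $A_K$ be the matrix of the map $x\mapsto(x_k)_{k\in K}$. The criterion of \cite{mbina2023} is
\begin{equation}\label{crit}
\xi_K=\Vert V_{12}-V_1\Pi_KV_{12}\Vert,\quad\textrm{where}\quad \Pi_K=A_K^T(A_KV_1A_K^T)^{-1}A_K.
\end{equation}
It vanishes exactly when $I_1\subset K$. This fact comes from \cite{mbina2023}, and Lemma \ref{lem:zero} below gives a short proof of it.

Put $K_i=I\setminus\{i\}$, so that $\xi_{K_i}>0$ if and only if $i\in I_1$. Let $\tau$ be the permutation of $I$ such that $\xi_{K_{\tau(1)}}\geqslant\dots\geqslant\xi_{K_{\tau(p)}}$, tied indices being listed in increasing order, and let $J_i=\{\tau(1),\dots,\tau(i)\}$. The elements of $I_0$ come last and are all tied, hence
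\begin{equation}\label{order}
I_1=J_s\qquad\textrm{and}\qquad \min I_0=\tau(s+1)<\dots<\tau(p).
\end{equation}

\section{The variable selection procedure}\label{sec:proc}

\noindent The procedure depends on two exponents $\gamma,\beta\in\,]0,1/2[$, a strictly decreasing function $f:I\to\mathbb{R}_+$ and a strictly increasing function $g:I\to\mathbb{R}_+$. If a singular matrix or a tie occurs below, the estimators may be defined by any convention.

\subsection{Estimation of the criterion}
\noindent Writing $\overline{X}$ and $\overline{Y}$ for the sample means over $\mathcal{I}_n$, put
\[
\widehat{V}_1^{(n)}=\frac{1}{n^d}\sum_{\mathbf{i}\in\mathcal{I}_n}X_{\mathbf{i}}X_{\mathbf{i}}^T-\overline{X}\,\overline{X}^T,\qquad
\widehat{V}_{12}^{(n)}=\frac{1}{n^d}\sum_{\mathbf{i}\in\mathcal{I}_n}X_{\mathbf{i}}Y_{\mathbf{i}}^T-\overline{X}\,\overline{Y}^T.
\]
Substituting these matrices for $V_1$ and $V_{12}$ in \eqref{crit} defines $\widehat{\xi}_K^{(n)}$.

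\subsection{Estimation of the permutation}
\noindent The estimator $\widehat{\tau}_n$ of $\tau$ lists the elements of $I$ in decreasing order of
\[
\widehat{\phi}_i^{(n)}=\widehat{\xi}_{K_i}^{(n)}+n^{-d\gamma}f(i).
\]
We put $\widehat{J}_i=\{\widehat{\tau}_n(1),\dots,\widehat{\tau}_n(i)\}$.

\subsection{Estimation of the dimension}
\noindent In \cite{ebn}, the estimator $\widehat{s}_n$ of $s$ is the index $i\in I$ that minimizes
\begin{equation}\label{pen}
\widehat{\psi}_i^{(n)}=\widehat{\xi}_{\widehat{J}_i}^{(n)}+n^{-d\beta}g\big(\widehat{\tau}_n(i)\big),
\end{equation}
and the selected set is $\widehat{I}_1^{(n)}=\widehat{J}_{\widehat{s}_n}$. This penalty depends on the label of the last variable included, so it need not increase with $i$. We therefore also consider the usual kind of penalty, which depends on the number of variables included. Let $\widetilde{s}_n$ minimize
\begin{equation}\label{pencor}
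\widetilde{\psi}_i^{(n)}=\widehat{\xi}_{\widehat{J}_i}^{(n)}+n^{-d\beta}g(i).
\end{equation}
The corrected estimator of $I_1$ is $\widetilde{I}_1^{(n)}=\widehat{J}_{\widetilde{s}_n}$.

\section{Consistency results}\label{sec:res}

\subsection{Assumptions}

\begin{assumption}\label{ass1}
The vectors $X_{\mathbf{i}}$ and $\varepsilon_{\mathbf{i}}$ are uncorrelated.
\end{assumption}

\begin{assumption}\label{ass2}
The $Z_{\mathbf{i}}$ are identically distributed, $\mathbb{E}(\Vert Z\Vert^8)<+\infty$, and there exist $C_0>0$ and $\theta>2d$ such that
\[
\vert P(F\cap F')-P(F)P(F')\vert\leqslant C_0\Vert\mathbf{i}-\mathbf{j}\Vert^{-\theta}
\]
for all $\mathbf{i}\neq\mathbf{j}$, $F\in\sigma(Z_{\mathbf{i}})$ and $F'\in\sigma(Z_{\mathbf{j}})$.
\end{assumption}

\begin{remark}
Both assumptions follow from the hypotheses of Theorem 1 of \cite{ebn}. There the errors are independent of the predictors, and the field is strictly stationary with a finite eighth moment. The mixing coefficient between any two finite sets at distance $t$ is required to be $O(t^{-\theta})$ with $\theta>4d$, whereas we only use pairs of sites and $\theta>2d$. The isotropy conditions, Assumptions 3 and 4 of \cite{ebn}, are dropped.
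\end{remark}

\subsection{Results}
\noindent Let $\Delta_n=\max_K\vert\widehat{\xi}_K^{(n)}-\xi_K\vert$, where $K$ runs over the nonempty subsets of $I$, with $\Delta_n=+\infty$ if $\widehat{V}_1^{(n)}$ is singular. The next bound is the only probabilistic fact that we need.

\begin{proposition}\label{prop}
Under Assumption \ref{ass2}, there is a constant $C$ such that, for all $n\geqslant 1$ and $0<t\leqslant 1$,
\[
P(\Delta_n>t)\leqslant\frac{C}{n^dt^2}.
\]
\end{proposition}

\noindent It determines the limit of both estimators of $I_1$.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, and let $\kappa=\max(\gamma,\beta)$. With probability $1-O(n^{-d(1-2\kappa)})$, we have $\widehat{\tau}_n=\tau$ and:
\begin{itemize}
\item[$(i)$] $\widehat{I}_1^{(n)}=I_1$, if $\tau(s)<\min I_0$;
\item[$(ii)$] $\widehat{I}_1^{(n)}=I_1\cup\{\min I_0\}$, if $\tau(s)>\min I_0$;
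\item[$(iii)$] $\widetilde{I}_1^{(n)}=I_1$, in both cases.
\end{itemize}
\end{theorem}

\noindent Since $\tau(s)\in I_1$, the two cases are exhaustive. As $\kappa<1/2$, we obtain the corrected form of Theorem 1 of \cite{ebn}.

\begin{corollary}
Under Assumptions \ref{ass1} and \ref{ass2},
\[
\lim_{n\to+\infty}P\big(\widetilde{I}_1^{(n)}=I_1\big)=1
\quad\textrm{and}\quad
\lim_{n\to+\infty}P\big(\widehat{I}_1^{(n)}=I_1\big)=
\begin{cases}
1&\textrm{if }\tau(s)<\min I_0,\\
0&\textrm{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{remark}
The condition $\tau(s)<\min I_0$ is used tacitly in the last step of the proof in \cite{ebn}. For $i>s$, the quantity $n^{d\beta}(\widehat{\psi}_i^{(n)}-\widehat{\psi}_s^{(n)})$ is shown there to converge in probability to $g(\tau(i))-g(\tau(s))$, and the conclusion requires this limit to be positive. By \eqref{order}, it is positive for all $i>s$ exactly when $\tau(s)<\min I_0$.
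\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A counterexample to the original statement}
\noindent This example can be checked without Theorem \ref{main}. Take $p=q=2$, let the $(X_{\mathbf{i}},\varepsilon_{\mathbf{i}})$ be independent standard Gaussian vectors of $\mathbb{R}^4$, and let
\[
B=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad\textrm{so that } I_1=\{2\}.
\]
All the hypotheses of Theorem 1 of \cite{ebn} are satisfied. Assumptions 1 and 2 of that paper hold, with mixing bound $e^{-t}$. Each field in its Assumptions 3 and 4 is i.i.d.\ and square integrable. In an eigenbasis of its covariance operator, the coordinates of such a field are uncorrelated, both within a site and between sites. It is thus isotropic in the sense of \cite{ebn}, with spatial correlation functions $\mathbf{1}_{\{t=0\}}$ and colocated correlation coefficients $\mathbf{1}_{\{k=\ell\}}$. All the limits required in Assumption 4 are then limits of constants.

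For $n\geqslant 2$, the matrix $\widehat{V}_1^{(n)}$ is almost surely invertible, and then $\widehat{\xi}_I^{(n)}=0$. To have $\widehat{I}_1^{(n)}=\{2\}$ we need $\widehat{\tau}_n(1)=2$ and $\widehat{s}_n=1$. But $\widehat{\tau}_n(1)=2$ implies
\[
\widehat{\psi}_1^{(n)}\geqslant n^{-d\beta}g(2)>n^{-d\beta}g(1)=\widehat{\psi}_2^{(n)},
\]
that is, $\widehat{s}_n=2$. Hence $P(\widehat{I}_1^{(n)}=I_1)=0$ for every $n\geqslant 2$, whatever the choice of $f$, $g$, $\gamma$ and $\beta$.

\subsection{Effect of the numbering}
\noindent Case $(i)$ always applies when the relevant predictors are listed first. This is so for the matrix $B=(3,5,4,6,0,0)$ used in the simulations of \cite{ebn}, for which $\tau(s)\leqslant 4<5=\min I_0$. Listing the same predictors in reverse order gives $B=(0,0,6,4,5,3)$ and $\tau(s)\geqslant 3>1=\min I_0$. Under our assumptions, the limit of $\widehat{I}_1^{(n)}$ is then $\{1,3,4,5,6\}$, while that of $\widetilde{I}_1^{(n)}$ is $I_1=\{3,4,5,6\}$.

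\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}
\noindent Let $W_{\mathbf{i}}$ be the vector formed by the entries of $Z_{\mathbf{i}}$ and of $Z_{\mathbf{i}}Z_{\mathbf{i}}^T$. Put $m=\mathbb{E}(W_{\mathbf{i}})$ and $\widehat{m}_n=n^{-d}\sum_{\mathbf{i}\in\mathcal{I}_n}W_{\mathbf{i}}$. We first prove that
\begin{equation}\label{moments}
\mathbb{E}\big(\Vert\widehat{m}_n-m\Vert^2\big)\leqslant C_1n^{-d}
\end{equation}
for some constant $C_1$, and then transfer this bound to the criterion.

\bigskip

\noindent Proof of \eqref{moments}: Let $U_{\mathbf{i}}$ be a fixed coordinate of $W_{\mathbf{i}}$, so that $\mathbb{E}(U_{\mathbf{i}}^4)\leqslant M:=1+\mathbb{E}(\Vert Z\Vert^8)$. Take $\mathbf{i}\neq\mathbf{j}$ and put $\alpha=C_0\Vert\mathbf{i}-\mathbf{j}\Vert^{-\theta}$. From $x=\int_{\mathbb{R}}(\mathbf{1}_{\{x>u\}}-\mathbf{1}_{\{0>u\}})\,du$ and Fubini's theorem we get Hoeffding's identity
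\[
\mathrm{Cov}(U_{\mathbf{i}},U_{\mathbf{j}})=\iint_{\mathbb{R}^2}H(u,v)\,du\,dv,\qquad H(u,v)=\mathrm{Cov}\big(\mathbf{1}_{\{U_{\mathbf{i}}>u\}},\mathbf{1}_{\{U_{\mathbf{j}}>v\}}\big).
\]
Assumption \ref{ass2} gives $\vert H\vert\leqslant\alpha$. Moreover,
\[
\vert H(u,v)\vert\leqslant\min\big(P(U_{\mathbf{i}}>u),P(U_{\mathbf{i}}\leqslant u)\big)\leqslant P(\vert U_{\mathbf{i}}\vert\geqslant\vert u\vert)\leqslant Mu^{-4},
\]
and likewise $\vert H(u,v)\vert\leqslant Mv^{-4}$. Thus $\vert H(u,v)\vert\leqslant\min(\alpha,Mr^{-4})$, where $r=\max(\vert u\vert,\vert v\vert)$. The square $[-r,r]^2$ has area $4r^2$. Splitting the integral at $r=(M/\alpha)^{1/4}$, we obtain Davydov's inequality
\[
\vert\mathrm{Cov}(U_{\mathbf{i}},U_{\mathbf{j}})\vert\leqslant\int_0^{+\infty}\min(\alpha,Mr^{-4})\,8r\,dr=8\sqrt{\alpha M}.
\]
Summing over all pairs of sites, and using $\mathrm{Var}(U_{\mathbf{i}})\leqslant\sqrt{M}$, gives
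\[
\mathrm{Var}\Big(\frac{1}{n^d}\sum_{\mathbf{i}\in\mathcal{I}_n}U_{\mathbf{i}}\Big)\leqslant\frac{\sqrt{M}}{n^d}\Big(1+8\sqrt{C_0}\sum_{\mathbf{k}\in\mathbb{Z}^d\setminus\{0\}}\Vert\mathbf{k}\Vert^{-\theta/2}\Big).
\]
The series converges because $\theta/2>d$. Adding these bounds over the coordinates of $W_{\mathbf{i}}$ proves \eqref{moments}.

\bigskip

\noindent Transfer to the criterion: The entries of $V_1$ and $V_{12}$ are polynomials in $m$, and those of $\widehat{V}_1^{(n)}$ and $\widehat{V}_{12}^{(n)}$ are the same polynomials in $\widehat{m}_n$. By Cramer's rule,
\[
\xi_K=\Vert R_K(m)\Vert\qquad\textrm{and}\qquad\widehat{\xi}_K^{(n)}=\Vert R_K(\widehat{m}_n)\Vert,
\]
where $R_K$ is a matrix of rational functions whose common denominator takes at $m$ the value $\det(A_KV_1A_K^T)>0$. Choose a closed ball with center $m$ and radius $\rho>0$ on which none of these finitely many denominators vanishes. On this ball the maps $R_K$ are smooth, so they have a common Lipschitz constant $L$, and we may take $L\geqslant 1/\rho$.

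Let $0<t\leqslant 1$. If $\Vert\widehat{m}_n-m\Vert\leqslant t/L$, then $\widehat{m}_n$ lies in the ball. Hence $\widehat{V}_1^{(n)}$ is invertible (take $K=I$), and
\[
\Delta_n\leqslant\max_K\Vert R_K(\widehat{m}_n)-R_K(m)\Vert\leqslant t.
\]
Chebyshev's inequality and \eqref{moments} now give $P(\Delta_n>t)\leqslant C_1L^2/(n^dt^2)$.\hfill$\Box$

\subsection{Technical lemmas}
\noindent The first lemma is the characterization used in Section \ref{sec:model}. The second is the lexicographic comparison described in the introduction.

\begin{lemma}\label{lem:zero}
Under Assumption \ref{ass1}, $\xi_K=0$ if and only if $I_1\subset K$.
\end{lemma}

\noindent\textit{Proof}. By \eqref{model} and Assumption \ref{ass1}, $V_{12}=V_1B^T$. As $V_1$ is invertible, $\xi_K=0$ is therefore equivalent to $\Pi_KV_1B^T=B^T$. The range of $\Pi_KV_1$ is contained in that of $A_K^T$, and $\Pi_KV_1A_K^T=A_K^T$. So the vectors fixed by $\Pi_KV_1$ are exactly those in the range of $A_K^T$, that is, those whose coordinates vanish outside $K$. All the columns of $B^T$ have this property if and only if $I_1\subset K$.\hfill$\Box$

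\begin{lemma}\label{lem:order}
Let $(a_i,c_i)_{i\in I}$ be pairs of real numbers, and write $i\prec j$ if $a_i<a_j$, or if $a_i=a_j$ and $c_i<c_j$. The following holds for every sufficiently small $\eta>0$. If $0<h\leqslant\eta$ and $\vert x_i-a_i\vert\leqslant\eta h$ for all $i\in I$, then
\[
i\prec j\quad\Longrightarrow\quad x_i+hc_i<x_j+hc_j.
\]
\end{lemma}

\noindent\textit{Proof}. There are finitely many pairs $i\prec j$, so it is enough to treat one. We have
\[
(x_j+hc_j)-(x_i+hc_i)\geqslant a_j-a_i+h(c_j-c_i-2\eta).
\]
If $a_i=a_j$, the right-hand side is positive as soon as $2\eta<c_j-c_i$. If $a_i<a_j$, it is at least $a_j-a_i-\eta(\vert c_j-c_i\vert+2\eta)$, which is positive for small $\eta$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}
\noindent Fix $\eta\in\,]0,1]$ small enough for Lemma \ref{lem:order} to apply to the three nonrandom families
\[
\big(\xi_{K_i},f(i)\big)_{i\in I},\qquad\big(\xi_{J_i},g(i)\big)_{i\in I},\qquad\big(\xi_{J_i},g(\tau(i))\big)_{i\in I}.
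\]
By Proposition \ref{prop}, the event $\Omega_n=\{\Delta_n\leqslant\eta n^{-d\kappa}\}$ has probability at least $1-C\eta^{-2}n^{-d(1-2\kappa)}$. We work on $\Omega_n$, with $n$ so large that $n^{-d\gamma}$ and $n^{-d\beta}$ are at most $\eta$. For both $h=n^{-d\gamma}$ and $h=n^{-d\beta}$, we then have $h\leqslant\eta$ and $\Delta_n\leqslant\eta h$.

Since $f$ is strictly decreasing, the definition of $\tau$ means that $\tau(p)\prec\dots\prec\tau(1)$ for the first family. Lemma \ref{lem:order}, with $x_i=\widehat{\xi}_{K_i}^{(n)}$ and $h=n^{-d\gamma}$, gives $\widehat{\phi}_{\tau(1)}^{(n)}>\dots>\widehat{\phi}_{\tau(p)}^{(n)}$. Thus $\widehat{\tau}_n=\tau$, and $\widehat{J}_i=J_i$ for all $i$.

By Lemma \ref{lem:zero} and \eqref{order}, $\xi_{J_i}>0$ for $i<s$ and $\xi_{J_i}=0$ for $i\geqslant s$. Apply Lemma \ref{lem:order} to either of the other two families, with $x_i=\widehat{\xi}_{J_i}^{(n)}$ and $h=n^{-d\beta}$. The $c_i$ are distinct, so $x_i+hc_i$ has a unique minimizer over $I$, namely the index that minimizes $c_i$ over $\{s,\dots,p\}$.

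For $c_i=g(i)$ this index is $s$, so that $\widetilde{I}_1^{(n)}=J_s=I_1$, which is $(iii)$. For $c_i=g(\tau(i))$, it follows from \eqref{order} that this index is $s$ if $\tau(s)<\min I_0$, and $s+1$ otherwise. Since $J_s=I_1$ and $J_{s+1}=I_1\cup\{\min I_0\}$, this gives $(i)$ and $(ii)$.\hfill$\Box$

\begin{remark}
The number $\eta$ does not depend on $\gamma$ and $\beta$. Given $0<\kappa_0\leqslant\kappa<1/2$, the conclusions therefore hold on $\Omega_n$ for all $(\gamma,\beta)\in[\kappa_0,\kappa]^2$ at once, provided that $n^{-d\kappa_0}\leqslant\eta$. So Theorem \ref{main} also covers exponents chosen from the data within such a square, for instance by cross-validation.
\end{remark}

\end{document}
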